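# A Sharp Asymptotic Stein Constant for Shrinkage Toward Principal Component Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Oman's Stein rule shrinks OLS toward the regression on $k$ principal components and dominates OLS in sample. We show that it can lose to OLS out of sample, and we find the sharp correction. Suppose the predictors are centered Gaussian, their covariance matrix has bounded condition number, and $k<p<n$ grow proportionally. The rule is asymptotically no worse than OLS for every ratio $p/n$, covariance matrix and coefficient vector if and only if its Stein constant is multiplied by at most $2/(1+\sqrt{k/n})^2$. The original rule has this property exactly when $k/n\le 3-2\sqrt2$.

*Keywords:* linear regression, principal components, Stein rule, out-of-sample, random matrices

## 1. Introduction

Lassance [9] shrinks the ordinary least squares (OLS) coefficients toward a constant vector, with the intensity that is best out of sample. His benchmark is the estimator of Oman [12], whose target is principal component regression (PCR) on $k$ of the $p$ components; see also [5]. Oman uses the James–Stein intensity, so his rule beats OLS for every $k<p-2$ when errors are measured at the observed predictors. In [9] this guarantee is quoted in an out-of-sample setting. We ask whether it holds there.

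The two targets differ in one important way. A constant target has, on average, the same squared bias in and out of sample. The PCR target discards the directions in which the sample happens to vary least, so the sample can understate its bias.

We answer the question for centered Gaussian predictors with bounded condition number, when $p/n\to\gamma\in(0,1)$. Multiply Oman's Stein constant by $\tau$, and call the rule *safe* if its prediction error never exceeds that of OLS by more than a vanishing fraction of the noise variance. We prove that every $\tau\le2/(1+\sqrt{k/n})^2$ is safe, even when $k$ is selected from the predictors. For a given limit of $k/n$ in $(0,1)$, no larger $\tau$ is safe for all $\gamma$. In particular, Oman's choice $\tau=1$ is safe for every $k$ if and only if $\gamma\le3-2\sqrt2\approx0.172$. Halving his constant is safe for all $k$ and $\gamma$.

The closest earlier results concern $k=0$, where the target is zero. Baranchik [2] proves out-of-sample dominance in that case, and [4, 7] give the proportional limit, in which every $\tau\le2$ is safe. Huber and Leeb [7] also show that $\tau=1$ fails for $\gamma>1/9$ if the coefficients are chosen after seeing the design. In our counterexamples the coefficients are fixed in advance.

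For PCR itself, Green and Romanov [6] obtain exact limiting risks, building on [10], and [8] compares PCR with other spectral filters. The formulas in [6] depend on the whole covariance spectrum and on the alignment of the coefficients, and they assume regular spectral edges and finitely many distinct outliers. A dominance result needs a bound over all spectra and alignments. Our main tool, Proposition 2, is such a bound. It improves on the smallest-eigenvalue bound used in [7], which is the only other general comparison of the two biases that we know of.

All proofs are in Section 6.

## 2. The Stein rule and its prediction error

We use the model of [9] with centered predictors and with the known intercept subtracted:
$$y=\beta^\top x+\epsilon,\qquad x\sim N(0,\Sigma),\qquad \epsilon\sim N(0,\sigma^2),\qquad x\perp\epsilon. \tag{1}$$
An estimator based on $n$ i.i.d. observations $(X,\mathbf y)$ has expected out-of-sample prediction error
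$$\mathcal L(\hat\beta)=\sigma^2+\mathbb E[(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)]. \tag{2}$$

**Standing assumption.** As $n\to\infty$, $p/n\to\gamma\in(0,1)$, and the condition number of $\Sigma$ is at most some constant $M$. Otherwise $(\beta,\sigma,\Sigma)$ is an arbitrary deterministic sequence, so our limits are uniform in these parameters. We write w.h.p. for "with probability tending to one".

Let $A=X^\top X/n$, and let $Q_k$ project onto the eigenvectors of its $p-k$ smallest eigenvalues. The PCR estimator is $\hat\beta_k=(I-Q_k)\hat\beta_{ols}$. For $\tau\ge0$, we study
$$\hat\beta_S(\tau)=(1-\delta)\hat\beta_{ols}+\delta\hat\beta_k,\qquad \delta=\min\left\{1,\ \frac{\tau\,(p-k-2)_+\,\tilde\sigma^2}{\|X\hat\beta_{ols}-X\hat\beta_k\|^2}\right\}, \tag{3}$$
where $\tilde\sigma^2=\|\mathbf y-X\hat\beta_{ols}\|^2/(n-p+1)$ and $0/0=0$. The choice $\tau=1$ is Oman's rule as implemented in [9]. The excess error over OLS is
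$$\Delta=\big(\mathcal L(\hat\beta_S(\tau))-\mathcal L(\hat\beta_{ols})\big)/\sigma^2. \tag{4}$$

Four quantities determine $\Delta$:
$$B_k=\beta^\top Q_k\Sigma Q_k\beta,\quad \hat B_k=\beta^\top Q_kAQ_k\beta,\quad V_k=\tfrac1n\mathrm{Trace}(\Sigma A^{-1}Q_k),\quad q=\tfrac{p-k}{n}. \tag{5}$$
The first two are the squared bias of PCR out of sample and in sample. The last two are the variance that PCR saves out of sample and in sample, in units of $\sigma^2$.

**Proposition 1** *Let $k$ and $\tau$ be functions of $X$, with $\tau$ bounded. Then*
$$\Delta=\mathbb E\big[\delta_0^2(B_k/\sigma^2+V_k)-2\delta_0V_k\big]+o(1),\qquad \delta_0=\min\left\{1,\frac{\tau q}{q+\hat B_k/\sigma^2}\right\}. \tag{6}$$

The intensity depends on the in-sample quantities, while the error depends on the out-of-sample ones. We therefore need to compare the bias inflation $B_k/\hat B_k$ with the variance inflation $V_k/q$. Define
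$$\rho_k=\frac1{(1-k/n)(1-p/n)}.$$

**Proposition 2** *For every $\varepsilon>0$, the following hold w.h.p., simultaneously for all $k\in\{0,\dots,p\}$:*
$$B_k\le\big(1+\sqrt{k/n}\big)^2\rho_k\,\hat B_k+\varepsilon\,\beta^\top\Sigma\beta, \tag{7}$$
$$V_k\ge\rho_k\,q-\varepsilon. \tag{8}$$

The substance is in (7). The smallest eigenvalue of a Wishart matrix gives the factor $(1-\sqrt{p/n})^{-2}$ instead. The factor in (7) is strictly smaller for every $k<p$. It also depends on $p$ exactly as the variance inflation in (8) does, which is why $p$ drops out of the safe constant below.

## 3. The largest safe Stein constant

For $\kappa\in[0,1)$, let
$$\tau^*(\kappa)=\frac2{(1+\sqrt\kappa)^2}. \tag{9}$$

**Proposition 3** *Under the standing assumption, the estimator (3) has the following properties.*

1. *If $k$ and $\tau$ are functions of $X$ with $0\le\tau\le\tau^*(k/n)$, then $\limsup\Delta\le0$.*

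2. *Let $k$ be deterministic with $k/n\to\kappa\in(0,\gamma)$, and let $\tau$ be a constant with*
$$\tau>\tau^*(\kappa)\,\frac{1-\kappa}{1-\gamma}. \tag{10}$$
*Then $\liminf\Delta>0$ for some sequence of models in which $\Sigma$ has two fixed positive eigenvalues and $\|\beta\|/\sigma$ is constant.*

We call a constant $\tau$ *safe at $(\kappa,\gamma)$* if $\limsup\Delta\le0$ for every $M$, every sequence of models satisfying the standing assumption, and every deterministic $k$ with $k/n\to\kappa$. The two bounds in Proposition 3 meet as $\gamma-\kappa\to0$, which gives the next result directly.

**Proposition 4** *Let $\tau\ge0$ be a constant.*

1. *Given $\kappa\in(0,1)$, $\tau$ is safe for all $\gamma\in(\kappa,1)$ if and only if $\tau\le\tau^*(\kappa)$.*
2. *Given $\gamma\in(0,1)$, $\tau$ is safe for all $\kappa\in(0,\gamma)$ if and only if $\tau\le\tau^*(\gamma)$.*
3. *$\tau$ is safe for all $0<\kappa<\gamma<1$ if and only if $\tau\le1/2$.*

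*For Oman's rule, the conditions in parts 1 and 2 are $\kappa\le3-2\sqrt2$ and $\gamma\le3-2\sqrt2$.*

The correction $\tau=\min\{1,\tau^*(k/n)\}$ is in closed form and requires no estimate of $\Sigma$. Part 1 of Proposition 3 allows $k$ to be chosen so as to retain a given share of the sample variance, as is done in [9].

## 4. Numerical illustration

By (10), Oman's rule is not safe whenever
$$\sqrt\kappa>\frac{1+\gamma}{3-\gamma}. \tag{11}$$
Table 1 evaluates our bounds. The ratios $n=5p$ and $n=2p$ used in [9] are both beyond the threshold $n/p=3+2\sqrt2\approx5.83$.

**Table 1:** Limiting values from Propositions 3 and 4 (rounded).

| $n/p$ | Largest $\tau$ safe for all $k$ | $\tau=1$ is safe for | $\tau=1$ is not safe for |
|---|---|---|---|
| 10 | 1.154 | all $k$ | no $k$ |
| 5 | 0.955 | $k/p\le0.857$ | $0.919\le k/p<1$ |
| 2 | 0.686 | $k/p\le0.343$ | $0.720<k/p<1$ |
| 1.25 | 0.557 | $k/p\le0.214$ | $0.837\le k/p<1$ |

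In the models that defeat Oman's rule, the signal lies in a block of high-variance predictors, and $k$ falls slightly short of the size of that block. These are not the models simulated in [9].

The losses in our construction are moderate. Put $r=(1+\sqrt\kappa)^2(1-\gamma)/(1-\kappa)$, so that (11) reads $r>2$. Maximizing (6) over $\|\beta\|$ in the construction of Section 6.4 brings $\Delta$ arbitrarily close to
$$\frac{\gamma-\kappa}{(1-\kappa)(1-\gamma)}\cdot\frac{(r-2)^2}{4(r-1)}. \tag{12}$$
This is about $0.009$ at $(\kappa,\gamma)=(0.45,0.5)$ and $0.25$ at $(0.875,0.9)$.

## 5. Conclusion

The in-sample guarantee of a Stein rule does not automatically extend to new observations when its target is built from the sample principal components. For centered Gaussian predictors with bounded condition number, the largest multiplier that is asymptotically safe for every $p/n$ is $2/(1+\sqrt{k/n})^2$.

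Two questions remain. For a single pair $(\kappa,\gamma)$, our bounds on the safe multiplier differ by the factor $(1-\kappa)/(1-\gamma)$, and we have not closed this gap. We also do not prove dominance in finite samples.

## 6. Proofs of results

By rescaling, we assume $\sigma=1$ and $M^{-1}I\preceq\Sigma\preceq I$. Write $X=Z\Sigma^{1/2}$, where $Z$ is standard Gaussian. We use standard facts on Gaussian concentration and on extreme Wishart eigenvalues; see, e.g., [14]. In particular, the spectrum of $A$ lies in $J=[(1-\sqrt\gamma)^2/(2M),5]$ w.h.p. Every fixed moment of $\|A\|$ and of $\xi=\|(Z^\top Z/n)^{-1}\|$ is bounded for large $n$, and $\Sigma\preceq\xi A$.

### 6.1. Proof of Proposition 1

Given $X$, we have $\hat\beta_{ols}-\beta\sim N(0,A^{-1}/n)$. Put $e=Q_k(\hat\beta_{ols}-\beta)$ and $g=Q_k\beta+e=\hat\beta_{ols}-\hat\beta_k$. The vector $(I-Q_k)(\hat\beta_{ols}-\beta)$ is conditionally centered and independent of $(e,\tilde\sigma)$. Hence
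$$\Delta=\mathbb E[D],\qquad D=\delta^2g^\top\Sigma g-2\delta\,e^\top\Sigma g.$$
Let $D_0$ be the expression inside the expectation in (6).

Since $\delta^2g^\top Ag\le\tau q\tilde\sigma^2$, we have $|D|\le\xi(2\tau q\tilde\sigma^2+e^\top Ae)$, where $n\,e^\top Ae\sim\chi^2_{p-k}$ given $X$. Thus $\mathbb E[D^2\mid X]\le C\xi^2q^2$, and likewise $|D_0|\le C\xi q$. Both variables are therefore uniformly integrable, and the event $\{q\le\varepsilon\}$ contributes $O(\varepsilon)$ to their means.

Given $X$, the forms $g^\top Ag$, $g^\top\Sigma g$ and $e^\top\Sigma g$ have means $\hat B_k+q$, $B_k+V_k$ and $V_k$. Their variances are at most $C(1+\xi^2)(1+\hat B_k)/n$. On $\{q>\varepsilon\}$ this gives $\delta=\delta_0(1+o_P(1))$. As $\delta_0\le\tau/(1+\hat B_k)$ and $B_k\le\xi\hat B_k$, we get $D-D_0=o_P(1)$ on that event. Letting $\varepsilon\to0$ proves (6). ∎

### 6.2. Proof of Proposition 2

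We may take $\|\beta\|=1$, and it suffices to prove the claim along a subsequence of any given subsequence.

A *word* is a product of factors $A$, $\Sigma$ and $\Sigma^{-1}$. For a word $W$ and deterministic unit vectors $a,b$, the Gaussian Poincaré inequality gives $\mathrm{Var}(a^\top Wb)=O(1/n)$ and $\mathrm{Var}(\frac1n\mathrm{Trace}\,W)=O(1/n^2)$. Pass to a subsequence along which, for every word, $\mathbb E[\beta^\top W\beta]$ converges and $\frac1n\mathbb E[\mathrm{Trace}\,W]$ converges to a limit $\varphi(W)$. There are then measures $\nu,\pi,\omega$ on $J$ such that, in probability and for continuous $f$,
$$\tfrac1n\mathrm{Trace}\,f(A)\to\!\int\! f\,d\nu,\qquad \tfrac1n\mathrm{Trace}(\Sigma f(A))\to\!\int\! f\,d\pi,\qquad \beta^\top Af(A)\beta\to\!\int\! f\,d\omega. \tag{13}$$
The measure $\nu$ has mass $\gamma$ and no atoms [13]. Also $\nu/M\le\pi\le\nu$ and $\omega\ne0$.

**Step 1: integration by parts.** This step uses the loop-equation method of random matrix theory [11]. Write $f[\lambda,\mu]=(f(\lambda)-f(\mu))/(\lambda-\mu)$, and define
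$$Sf(\lambda)=f(\lambda)-\int f[\lambda,\mu]\,d\pi(\mu),\qquad Tf(\lambda)=f(\lambda)+\int\mu f[\lambda,\mu]\,d\nu(\mu). \tag{14}$$
Both maps preserve polynomials and are continuous from $C^{j+1}(J)$ to $C^j(J)$. Inside matrix products we abbreviate $f(A)$ to $f$, and $U\simeq W$ means $\|\mathbb E[U-W]\|\to0$.

For a polynomial $g$, put $\Lambda_g=Ag-\Sigma\,(Tg)$. We claim that, for every word $U$,
$$U\Lambda_g\simeq\sum_{U=U_1AU_2}\varphi(U_2\Sigma)\,U_1Ag, \tag{15}$$
where the sum runs over the occurrences of $A$ in $U$.

To see this, let $x_i^\top$ be the rows of $X$, $e_l$ the coordinate vectors, and $\partial_{il}=\partial/\partial X_{il}$. Stein's lemma gives
$$\mathbb E[UAW]=\frac1n\sum_{i,l}\mathbb E\,\partial_{il}\big(U\Sigma e_lx_i^\top W\big),\qquad \partial_{il}A=\frac{e_lx_i^\top+x_ie_l^\top}n.$$
The derivative of $x_i^\top$ contributes $U\Sigma W$. Each occurrence $W=W_1AW_2$ contributes
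$$\tfrac1n\mathrm{Trace}(AW_1)\,U\Sigma W_2+\tfrac1nU\Sigma W_1^\top AW_2,$$
and each occurrence $U=U_1AU_2$ contributes
$$\tfrac1n\mathrm{Trace}(U_2\Sigma)\,U_1AW+\tfrac1nU_1\Sigma U_2^\top AW.$$
The terms without a trace are $O(1/n)$, and the normalized traces concentrate. Taking $W$ to be a power of $A$ proves (15).

With $U=I$, the trace of (15) gives
$$\int\mu\,g(\mu)\,d\nu(\mu)=\int Tg\,d\pi, \tag{16}$$
and this extends to smooth $g$. For large $|z|$, let $R_z(\lambda)=(\lambda-z)^{-1}$ and $u(z)=1+\int R_z\,d\pi$. Since $R_z[\lambda,\mu]=-R_z(\lambda)R_z(\mu)$, we have $SR_z=u(z)R_z$ and $TR_z=(1-\int\mu R_z\,d\nu)R_z$. By (16), the last coefficient equals $1/u(z)$. Expanding in powers of $1/z$ shows that $S$ and $T$ are mutually inverse on polynomials.

For $U=f(A)$, (15) reads $f\Lambda_g\simeq(f-Sf)Ag$. Replacing $g$ by $Sg$ yields
$$f\,\Sigma\,g\simeq A\,(Sf)(Sg). \tag{17}$$
By polynomial approximation, (17) also holds for smooth $f,g$, in the following sense: the difference of its two sides, evaluated between any deterministic unit vectors, is $o_P(1)$.

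**Step 2: two positivity inequalities.** Both are second-moment calculations in the spirit of the second-order Stein formula [3]. Write $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$.

Applying (15) with $U=gA\Sigma^{-1}$ and with $U=Tg$ gives $(\gamma g+Tg-g)Ag$ and $(Tg-g)Ag$, respectively. Subtracting, $\Lambda_g^\top\Sigma^{-1}\Lambda_g\simeq\gamma Ag^2$. Now take $g=f-Sf$ in
$$\beta^\top f\Lambda_g\beta\le\|\Sigma^{1/2}f\beta\|\,\|\Sigma^{-1/2}\Lambda_g\beta\|.$$
The limit is $\|g\|_\omega^2\le\sqrt\gamma\,\|Sf\|_\omega\|g\|_\omega$. Hence, for all smooth $f$,
$$\|Sf-f\|_\omega^2\le\gamma\|Sf\|_\omega^2,\qquad\text{and so}\qquad\|Sf\|_\omega\le\frac{\|f\|_\omega}{1-\sqrt\gamma}. \tag{18}$$

Next let $f,F$ be polynomials, $\tilde f=Tf$, and $G(\lambda)=\lambda\,SF(\lambda)$. Applying (15) with $U=\tilde f\,\Sigma F$ and $g=f$ gives
$$\tilde f\,\Sigma F\Sigma\,\tilde f\simeq\tilde f\,\Sigma\,(Gf)-A\psi f,\qquad\psi(\lambda)=\varphi\big(\tilde f[\lambda,A]\,\Sigma F\Sigma\big).$$
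We have $S(\tilde f[\lambda,\cdot])=f[\lambda,\cdot]$, as one checks on $f=R_z$. Therefore (17) gives $\psi(\lambda)=\int f[\lambda,\mu]G(\mu)\,d\pi(\mu)$. The product rule for divided differences gives $S(Gf)=f\,SG-\psi$. Using (17) once more,
$$\tilde f\,\Sigma F\Sigma\,\tilde f\simeq A\,(f^2\,SG-2f\psi).$$
If $F\ge0$ on $J$, the left side is positive semidefinite w.h.p. Thus
$$\int f^2\,SG\,d\omega-2\iint f(\lambda)f[\lambda,\mu]\,G(\mu)\,d\pi(\mu)\,d\omega(\lambda)\ge0. \tag{19}$$
By approximation in $C^2(J)$, this holds for all smooth $f$ and all smooth $F\ge0$.

**Step 3: a fixed cutoff.** Fix $\ell>0$ with $\omega(\{\ell\})=0$. Let $J_-=(0,\ell)$ and $J_+=(\ell,\infty)$, with indicators $1_-$ and $1_+$. In Steps 3 and 4, put
$$\kappa=\nu(J_+),\qquad v=\int_{J_+}\frac{d\pi(\mu)}\mu,\qquad d(\lambda)=\int_{J_\mp}\frac{d\pi(\mu)}{|\mu-\lambda|}\quad\text{for }\lambda\in J_\pm.$$

Take smooth nonincreasing functions $f_j$ equal to $1_-$ outside $(\ell-1/j,\ell+1/j)$. Then $Sf_j\to1_-+d$ at every $\lambda\ne\ell$. By (18), the convergence also holds in $L^2(\omega)$. By (13) and (17), the squared biases of PCR with eigenvalue cutoff $\ell$ therefore converge in probability to
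$$B=\|1_-+d\|_\omega^2,\qquad\hat B=\omega(J_-). \tag{20}$$
Let $K=\int_{J_-}d(\lambda)\,d\omega(\lambda)$. Since $\|d\|^2_\omega\le\gamma B$ by (18), expanding (20) gives
$$(1-\gamma)B\le\hat B+2K. \tag{21}$$

Let $\phi$ be smooth and nondecreasing, with $0\le\phi\le1$ and $\phi=0$ on a neighborhood of $(0,\ell]$. Put $F(\lambda)=\phi(\lambda)/\lambda$ and $v_\phi=\int F\,d\pi$. The two identities
$$\mu F[\lambda,\mu]=\phi[\lambda,\mu]-\frac{\phi(\lambda)}\lambda=\frac{\mu\,\phi[\lambda,\mu]-\phi(\mu)}\lambda$$
show that $\mu F[\lambda,\mu]\ge-1_+(\lambda)1_+(\mu)/\lambda$. So (16) with $g=F$ gives $\kappa\ge v_\phi-\kappa v$. Letting $\phi\uparrow1_+$, and also applying (16) to $g(\lambda)=1/\lambda$, we obtain
$$v\le\frac\kappa{1-\kappa},\qquad\int_{J_-}\frac{d\pi(\mu)}\mu=\frac\gamma{1-\gamma}-v\ge\frac{\gamma-\kappa}{(1-\kappa)(1-\gamma)}. \tag{22}$$

**Step 4: a bound on $K$ that does not involve $\gamma$.** We apply (19) to $f_j$ and $F=\phi/\lambda$. For this $F$ we have $G=S\phi+v_\phi$ and $SG=S^2\phi+v_\phi$.

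The nonnegative kernels $-f_j(\lambda)f_j[\lambda,\mu]$ converge almost everywhere to $1_-(\lambda)1_+(\mu)/(\mu-\lambda)$. Their integrals $\int f_j(Sf_j-f_j)\,d\omega$ converge to $K$, which is the integral of the limit. By Scheffé's lemma they converge in $L^1(\omega\otimes\pi)$. Hence (19) becomes
$$v_\phi(\hat B+2K)+\int_{J_-}\Theta\,d\omega\ge0,\qquad\Theta(\lambda)=S^2\phi(\lambda)+2\int_{J_+}\frac{S\phi(\mu)}{\mu-\lambda}\,d\pi(\mu). \tag{23}$$

Fix $\lambda<\ell$ and let $\theta(\mu)=1_+(\mu)/(\mu-\lambda)$, so that $\phi[\lambda,\cdot]=\theta\phi$. Then
$$S^2\phi(\lambda)=-2\int\theta\phi\,d\pi+\iint(\theta\phi)[\mu,s]\,d\pi(\mu)\,d\pi(s),$$
$$2\int\theta\,S\phi\,d\pi=2\int\theta\phi\,d\pi-\iint(\theta(\mu)+\theta(s))\,\phi[\mu,s]\,d\pi(\mu)\,d\pi(s).$$
When we add these, the single integrals cancel. The remaining integrand is $(\theta(\mu)\phi(s)-\theta(s)\phi(\mu))/(\mu-s)$, which vanishes outside $J_+^2$. Therefore
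$$\Theta(\lambda)=-\iint_{J_+^2}\theta(\mu)\theta(s)\,\frac{(\mu-\lambda)\phi(\mu)-(s-\lambda)\phi(s)}{\mu-s}\,d\pi(\mu)\,d\pi(s).$$
Because $\phi$ is nondecreasing, the fraction is at least $\phi(\max\{\mu,s\})\ge\phi(\mu)\phi(s)$. So $\Theta(\lambda)\le-(\int\theta\phi\,d\pi)^2$. Letting $\phi\uparrow1_+$ in (23) and using (22),
$$\|d\,1_-\|_\omega^2\le\frac\kappa{1-\kappa}(\hat B+2K).$$

By Cauchy–Schwarz, $K^2\le\hat B\,\|d\,1_-\|^2_\omega$. It follows that $K^2\le\kappa(\hat B+K)^2$, that is, $K\le\hat B\sqrt\kappa/(1-\sqrt\kappa)$. Substituting in (21),
$$B\le\frac{(1+\sqrt\kappa)^2}{(1-\kappa)(1-\gamma)}\,\hat B. \tag{24}$$

**Step 5: all $k$ at once.** The cutoff may fall inside a cluster of outlying eigenvalues that carries part of $\beta$. The next lemma, proved in Section 6.3, covers this case. Let $P_h$ be the spectral projection of $A$ onto $[\ell-h,\ell+h]$.

**Lemma 1** *Suppose $\omega(\{\ell\})>0$, and let $f$ be smooth and $\varepsilon>0$. There are constants $c_1,c_2$ such that the following holds for all small $h>0$ outside a countable set. W.h.p., every $w$ in the range of $P_h$ with $\|w\|\le1$ satisfies*
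$$\big|w^\top\Sigma w-c_1\|w\|^2\big|\le\varepsilon,\qquad\big|w^\top\Sigma f(A)\beta-c_2\,w^\top\beta\big|\le\varepsilon.$$

Fix any $\ell\in J$ and a small $h$ with $\omega(\{\ell\pm h\})=0$. Consider all $k<p$ for which the largest discarded eigenvalue lies in $(\ell-h,\ell+h)$. Let $(B^\pm,\hat B^\pm)$ be the finite-sample squared biases for the cutoffs $\ell\pm h$, and let $Q^-$ project onto the eigenvalues below $\ell-h$. Then
$$Q_k\beta=Q^-\beta+w,\qquad w=Q_kP_h\beta,\qquad w^\top\beta=\|w\|^2\le\|P_h\beta\|^2.$$

We claim that, for suitable $h$ and w.h.p., every such pair $(B_k,\hat B_k)$ is within $O(\varepsilon)$ of the segment joining $(B^-,\hat B^-)$ to $(B^+,\hat B^+)$. If $\omega(\{\ell\})=0$, this holds because $\|P_h\beta\|\le\varepsilon$ w.h.p. for small $h$.

Otherwise, choose a smooth $f$ decreasing from 1 to 0 on $[\ell-2h_1,\ell-h_1]$. As $\omega([\ell-2h_1,\ell))\to0$ when $h_1\to0$, we can fix $h_1$ so that $\|f(A)\beta-Q^-\beta\|\le\varepsilon$ w.h.p. for each $h<h_1$. Lemma 1 then gives
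$$B_k=B^-+(c_1+2c_2)\|w\|^2+O(\varepsilon),\qquad\hat B_k=\hat B^-+\ell\|w\|^2+O(h).$$
The same formulas with $w=P_h\beta$ give $(B^+,\hat B^+)$. They are affine in $\|w\|^2$, so the claim follows.

Both endpoints satisfy (24) in the limit. Since $\nu$ has no atoms, $k/n$ and $\nu((\ell\pm h,\infty))$ are arbitrarily close to $\nu((\ell,\infty))$ when $h$ is small, w.h.p. This proves (7) for these $k$, after adjusting $\varepsilon$. Likewise, (8) follows from (22) and $V_k\ge\frac1n\mathrm{Trace}(\Sigma A^{-1}Q^-)$. Finitely many intervals $(\ell-h,\ell+h)$ cover $J$, and the case $k=p$ is trivial. ∎

### 6.3. Proof of Lemma 1

We show that the range of $P_h$ is the image of part of a small deterministic subspace, and then apply (17) uniformly on that subspace. Constants in this proof do not depend on $h$.

Let $H$ be the limiting spectral distribution of $\Sigma$, and let $\tilde H$ be the limiting spectral measure of $\Sigma$ at $\beta$. Put $\zeta(z)=zu(z)$. For $\mathrm{Im}\,z>0$,
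$$\mathrm{Im}\,\zeta=\mathrm{Im}\,z\,\Big(1+\int\frac{\mu\,d\pi(\mu)}{|\mu-z|^2}\Big)>0.$$
Equation (15) with $U=I$ and $g=R_z$, read as a series in $1/z$, gives $AR_z\simeq\Sigma(\Sigma-\zeta)^{-1}$. By analytic continuation we recover the Marchenko–Pastur equations
$$\int R_z\,d\omega=\int\frac{t\,d\tilde H(t)}{t-\zeta},\qquad z=z_H(\zeta):=\zeta-\gamma\int\frac{t\zeta}{t-\zeta}\,dH(t). \tag{25}$$

We use two published results, both valid for positive semidefinite population covariance matrices of bounded norm.

- By [13], suppose $\zeta\ne0$ is real, lies outside the support of $H$, and has $z_H'(\zeta)>0$ and $z_H(\zeta)>0$. Then $z_H(\zeta)$ lies outside the limiting sample spectrum, and $\zeta(\cdot)$ is the local inverse of $z_H$ there.
- By [1], suppose a closed interval in $(0,\infty)$ lies in an open interval that avoids the limiting spectrum computed from $p/n$ and the finite-$n$ population spectrum, for all large $n$. Then w.h.p. it contains no sample eigenvalue.

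**Locating the cluster.** Take $z=\ell+iy$. The first equation in (25) gives $\omega(\{\ell\})/y\le1/\mathrm{Im}\,\zeta$. Hence $\int(\mu-\ell)^{-2}d\pi(\mu)<\infty$, and $u(z)$ has a real limit $u_*$ as $y\downarrow0$. Put $t_*=\ell u_*$. The imaginary part of the second equation and Fatou's lemma give
$$\Gamma:=\gamma\int\frac{t^2\,dH(t)}{(t-t_*)^2}\le1-\omega(\{\ell\})<1.$$
The functions $t/(t-\zeta)$ are bounded in $L^2(H)$, so we may pass to the limit in (25). This gives $z_H(t_*)=\ell$, and in particular $t_*\ne0$.

Choose $\vartheta\in(0,1)$ with $c_0=1-\Gamma/(1-\vartheta)^2>0$, and let $L=6/(c_0\vartheta)$. Exclude the countably many $h$ for which $t_*\pm Lh$ is an atom of $H$. Let $\Pi$ be the spectral projection of $\Sigma$ onto $[t_*-Lh,t_*+Lh]$, and let $m$ be its rank. Because $\Gamma<\infty$,
$$\lim_n m/n=o(h^2)\qquad\text{as }h\to0. \tag{26}$$

**Removing the cluster opens a gap.** Let $X_1=X(I-\Pi)$ and $A_1=X_1^\top X_1/n$. Let $z_1$ be the map in (25) for the covariance matrix $\Sigma(I-\Pi)$. Then $z_1'\ge c_0$ on $|\zeta-t_*|\le\vartheta Lh$, and $z_1(t_*)=\ell+o(h)$. For small $h$, the image of this interval contains $[\ell-5h,\ell+5h]$, and the same holds for the finite-$n$ maps when $n$ is large.

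By the two cited results, $N=(A_1-\ell I)^{-1}$ satisfies $\|N\|\le1/(4h)$ w.h.p. Moreover, $\frac1n\mathrm{Trace}(A_1N^2)$ converges to the derivative at $z=\ell$ of $1-z/z_1^{-1}(z)$. This derivative is bounded uniformly in $h$, since $z_1'\ge c_0$ and $t_*\ne0$.

The matrix $Y=NX_1^\top/n$ thus satisfies $\|Y\|_F\le C$ and $\|Y\|\le C/(h\sqrt n)$ w.h.p., and it is independent of $X\Pi$. Chevet's inequality gives $\mathbb E[\|YX\Pi\|\mid X_1]\le\|Y\|_F+\sqrt m\,\|Y\|$. With (26) and Gaussian concentration, we get $\|YX\Pi\|\le C$ w.h.p.

For $w$ in the range of $P_{2h}$, the identity
$$(I-\Pi)w=N(I-\Pi)(A-\ell I)w-YX\Pi w$$
gives $\|(I-\Pi)w\|\le\frac12\|w\|+C\|\Pi w\|$. Hence $P_{2h}\Pi P_{2h}\succeq P_{2h}/C_1$ for a constant $C_1$.

Let $\chi$ be smooth with values in $[0,1]$, equal to 1 on $[\ell-h,\ell+h]$, supported in $[\ell-2h,\ell+2h]$, and with $|\chi'|\le2/h$. Any $w$ in the range of $P_h$ can be written $P_{2h}\Pi w'$ with $\|w'\|\le C_1\|w\|$. Applying $\chi(A)$, we obtain
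$$w=\chi(A)\Pi w',\qquad\|w'\|\le C_1\|w\|. \tag{27}$$

**Uniformity on the range of $\Pi$.** We have $S\chi=u_*\chi+O(h)$ uniformly. Indeed, the set $|\mu-\ell|\le4h$ has $\pi$-measure $o(h^2)$, and $|\chi[\lambda,\mu]|\le2/h$. Outside this set, $-\chi[\lambda,\mu]$ differs from $\chi(\lambda)/(\mu-\ell)$ by at most $4h/(\mu-\ell)^2$.

Set $c_1=\ell u_*^2$ and $c_2=\ell u_*\,Sf(\ell)$, and define
$$Y_1=\chi(A)(\Sigma-c_1I)\chi(A),\qquad Y_2=\chi(A)(\Sigma f(A)-c_2I).$$
Fix $\varepsilon'>0$. By (17), for small $h$ we have $|a^\top Y_ib|\le\varepsilon'/2$ w.h.p., uniformly over deterministic unit vectors $a,b$.

Let $\mathcal G$ be the event that the spectrum of $A$ lies in $J$. On $\mathcal G$, the form $a^\top Y_ib$ is a $C/(h\sqrt n)$-Lipschitz function of $Z$. This is because a Lipschitz function of a symmetric matrix keeps its Lipschitz constant in Frobenius norm. Gaussian concentration about the median, applied to a Lipschitz extension, gives
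$$\mathbb P\big(\mathcal G,\ |a^\top Y_ib|>\varepsilon'\big)\le2\exp(-c\,nh^2\varepsilon'^2)$$
for large $n$.

The unit sphere in the range of $\Pi$ has a $\frac14$-net of size at most $9^m$. By (26), a union bound gives $\|\Pi Y_1\Pi\|\le2\varepsilon'$ and $\|\Pi Y_2\beta\|\le2\varepsilon'$ w.h.p. when $h$ is small. Together with (27), this proves the lemma. ∎

### 6.4. Proof of Proposition 3

We use Proposition 1 and the uniform integrability of $D_0=\delta_0\big(\delta_0(B_k+V_k)-2V_k\big)$.

**Part 1.** The event $\{q\le\varepsilon\}$ contributes $O(\varepsilon)$, so we work on $\{q>\varepsilon\}$. Passing to a subsequence, either $\|\beta\|$ is bounded or $\|\beta\|\to\infty$.

If $\|\beta\|$ is bounded, Proposition 2 gives $qB_k\le(1+\sqrt{k/n})^2V_k\hat B_k+o_P(1)$. Therefore
$$\delta_0(B_k+V_k)\le\tau\,\frac{qB_k+qV_k}{q+\hat B_k}\le\tau\big(1+\sqrt{k/n}\big)^2V_k+o_P(1)\le2V_k+o_P(1),$$
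and $D_0\le o_P(1)$.

If $\|\beta\|\to\infty$, apply Section 6.2 to $\beta/\|\beta\|$. Choose $\ell$ with $\omega(\{\ell\})=0$ and $0<\nu(J_-)<\varepsilon$. Then $\pi(J_-)>0$, so $1_-+d$ is strictly positive and $B>0$ in (20). By (24), $\omega(J_-)>0$. W.h.p., $q>\varepsilon$ implies that all eigenvalues below $\ell$ are discarded, so $\hat B_k\ge\|\beta\|^2\omega(J_-)/2\to\infty$. Hence $|D_0|\le C\xi\delta_0=o_P(1)$.

In both cases $\limsup\Delta\le C\varepsilon$, and $\varepsilon$ is arbitrary.

**Part 2.** Take $\kappa'\in(\kappa,\gamma)$, $p_1=\lfloor\kappa'n\rfloor$, and
$$\Sigma=\mathrm{diag}(I_{p_1},\eta I_{p-p_1}),\qquad0<\eta<1.$$
For now, let $\beta$ be a unit vector supported on the first block. Let $\Phi$ be the Marchenko–Pastur distribution function with ratio $\kappa'$, and define $\ell$ by $\kappa'(1-\Phi(\ell))=\kappa$.

Let $A_0$ be the matrix obtained from the same $Z$ with $\eta=0$. The distribution of its nonzero eigenvalues converges to $\Phi$. By rotation invariance, so does its spectral measure at $\beta$. W.h.p. $\|A-A_0\|\le C\sqrt\eta$, so the $k$th and $(k+1)$th eigenvalues of $A$ are $\ell+O(\sqrt\eta)+o_P(1)$.

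Since $\Phi$ has no atoms, we may approximate the cutoff by continuous functions. As $n\to\infty$ and then $\eta\to0$, we obtain, in probability,
$$B_k\to\Phi(\ell),\qquad\hat B_k\to\int_0^\ell\lambda\,d\Phi(\lambda)>0,\qquad V_k\to\frac\gamma{1-\gamma}-\kappa'\int_\ell^\infty\frac{d\Phi(\lambda)}\lambda.$$

Now let $\kappa'\downarrow\kappa$. Both $\ell$ and the lower edge of $\Phi$ tend to $(1-\sqrt\kappa)^2$, and $\int\lambda^{-1}d\Phi=1/(1-\kappa')$. Hence
$$\frac{B_k}{\hat B_k}\to\frac1{(1-\sqrt\kappa)^2},\qquad\frac{V_k}q\to\frac1{(1-\kappa)(1-\gamma)}.$$
Condition (10) says exactly that the limit of $\tau qB_k/(V_k\hat B_k)$ exceeds 2. We can therefore fix $\kappa'$, $\eta$ and $c>0$ so that, w.h.p.,
$$\tau qB_k\ge(2+2c)V_k\hat B_k,\qquad\hat B_k\ge c,\qquad V_k\ge c.$$

Finally, multiply $\beta$ by a large constant. This preserves the three inequalities and makes $q/\hat B_k$ as small as we wish. Then, w.h.p., $\delta_0=\tau q/(q+\hat B_k)$ is bounded away from zero and $\delta_0B_k\ge(2+c)V_k$. Thus $D_0\ge c\,\delta_0V_k$ is bounded away from zero w.h.p., and $\liminf\Delta>0$. ∎

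## References

[1] Bai, Z.D., Silverstein, J.W., 1998. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Annals of Probability* 26, 316–345.

[2] Baranchik, A.J., 1973. Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Annals of Statistics* 1, 312–321.

[3] Bellec, P.C., Zhang, C.-H., 2021. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49, 1864–1903.

[4] Dicker, L.H., 2013. Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. *Electronic Journal of Statistics* 7, 1806–1834.

[5] George, E.I., Oman, S.D., 1996. Multiple-shrinkage principal component regression. *The Statistician* 45, 111–124.

[6] Green, A., Romanov, E., 2024. The high-dimensional asymptotics of principal component regression. arXiv:2405.11676.

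[7] Huber, N., Leeb, H., 2012. Shrinkage estimators for prediction out-of-sample: Conditional performance. arXiv:1209.0899.

[8] Kim, J., Fu, H., Bartlett, P., Lee, J.D., Wu, J., 2026. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

[9] Lassance, N., 2023. An analytical shrinkage estimator for linear regression. LFIN Reprint 2023/03, UCLouvain.

[10] Ledoit, O., Péché, S., 2011. Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields* 151, 233–264.

[11] Mingo, J.A., Speicher, R., 2017. *Free Probability and Random Matrices*. Springer.

[12] Oman, S.D., 1991. Random calibration with many measurements: An application of Stein estimation. *Technometrics* 33, 187–195.

[13] Silverstein, J.W., Choi, S.-I., 1995. Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis* 54, 295–309.

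[14] Vershynin, R., 2018. *High-Dimensional Probability*. Cambridge University Press.
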